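# Exact Convergence of Sampled Menus Under Preference Uncertainty: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the main guarantee of Shah, Astudillo, and Frazier for mixed integer linear programming under preference uncertainty: menus optimized against sampled preferences converge to optimal menus, almost surely and exponentially fast. A convexity argument shows that one fixed, finite list of menus decides optimality for every sample. The scalar law of large numbers and Markov's inequality then finish the proof, without a Lipschitz estimate, a covering argument, or a uniform limit theorem. The conclusion is also stronger, since the sampled menus are eventually *exactly* optimal. The same argument shortens and strengthens both guarantees for Thompson sampling menus.

## 1. Introduction

A small example contains the whole idea. A clinic must decide what fraction $x\in[0,1]$ of an operating room's day goes to one of two services. The administrator's utility is $\theta x$, where the sign and size of $\theta$ are uncertain. An analyst will offer her two options, so a menu is a point of the unit square. He draws samples $\theta_1,\dots,\theta_L$ and maximizes the average of $\max\{\theta_\ell x_1,\theta_\ell x_2\}$. Will his menu be good for the true distribution of $\theta$?

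There are infinitely many menus, and the law of large numbers treats only one at a time. The usual remedy is to cover the square with a fine grid and control the error between grid points.

However, the analyst is maximizing a convex function. If a maximizer lies inside an edge of the square, every point of that edge is a maximizer, and likewise for the interior. Nine menus therefore determine the entire set of maximizers: the four corners, one point inside each edge, and one interior point. The same nine work for every sample, so there is no approximation error to control.

We apply this observation to the model of Shah et al. (n.d.), hereafter SAF. We take their main theorem to be the convergence guarantee for the optimal menu, that is, their Theorem 1 together with the rate in their Theorem 2. We prove both, correcting a misprinted constant in the latter. Their Theorems 4 and 5 follow from the same lemma. Their Theorem 3 applies the greedy bound of Nemhauser et al. (1978), and we do not revisit it.

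## 2. Literature Review

Preparing several solutions before a random objective is revealed is also studied as stochastic $K$-adaptability (Buchheim and Pruente 2019). SAF use such menus for decision support and compute them by sample average approximation (SAA); see also Shah et al. (2024).

SAF prove convergence by establishing a Lipschitz bound and invoking two general SAA theorems from Homem-de-Mello (2008). The simplest self-contained route we know in the literature is the covering argument, which goes back to Wald (1949); see Shapiro et al. (2009). It derives continuity of the objective from the Lipschitz bound and obtains an optimality gap outside a neighborhood of the optimal set. It then builds a net that is fine relative to this gap, and controls both the sampling error on the net and the random error between its points.

Exact convergence of SAA is known in other settings. Kleywegt et al. (2002) prove it for finite feasible sets, and our probabilistic steps are theirs. Shapiro and Homem-de-Mello (2000) prove it for convex minimization with a sharp minimum, or with piecewise linear costs and finitely many scenarios. Tian and Royset (2026) derive it from sharpness and a strong law for Lipschitz functions. Closest in spirit, Muñoz et al. (2022) use the vertices of a fixed polyhedral complex to analyze SAA for linear bilevel programs.

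Our geometric step is also classical. It is the principle that a convex function maximized at a relative interior point of a convex set is constant on that set (Rockafellar 1970, Theorem 32.1), and we prove the version we need. Our contribution is to notice that this principle reduces SAF's theorem to the finite case, even with continuous variables, continuous priors, and ties. This has three advantages.

First, every approximation step of the covering argument disappears. We do not even need the true objective to be continuous.

Second, the sampled menus reach the optimal set after finitely many samples, and the exponential bound involves no distance tolerance.

Third, fewer hypotheses are needed. Consistency requires no moment condition on $\theta$, and the Bayesian guarantee for Thompson sampling holds for every prior.

## 3. Problem Setup

We work in the model of SAF, Section 3. The design space is
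$$\mathbb X=\{x\in\mathbb Z^{I'}\times\mathbb R^{I-I'}:Ax\le b\},$$
where $A\in\mathbb R^{K\times I}$, $b\in\mathbb R^K$, and $0\le I'\le I$. We take $\mathbb X$ to be nonempty. A design $x$ has utility $\theta^\top Cx$, where $C\in\mathbb R^{J\times I}$ is fixed and $\theta\in\mathbb R^J$ has distribution $p$. Throughout, $\theta_0,\theta_1,\dots$ are independent draws from $p$.

A menu $\mathbf x=(x_1,\dots,x_M)\in\mathbb X^M$ has utility $u(\mathbf x;\theta)=\max_m\theta^\top Cx_m$. The true problem and its SAA are
$$v^*=\sup_{\mathbf x\in\mathbb X^M}V(\mathbf x),\qquad V(\mathbf x)=\mathbb E[u(\mathbf x;\theta)],\tag{1}$$
$$\widehat v^*(L)=\sup_{\mathbf x\in\mathbb X^M}\widehat V_L(\mathbf x),\qquad \widehat V_L(\mathbf x)=\frac1L\sum_{\ell=1}^L u(\mathbf x;\theta_\ell).\tag{2}$$
Their sets of maximizers are $X^*$ and $\widehat X^*(L)$. Being an average of maxima of linear functions, $\widehat V_L$ is convex and continuous on $\mathbb R^{IM}$.

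Problem 1 presupposes that each expectation $V(\mathbf x)$ is defined. We assume no more than this, and allow the values $\pm\infty$. The only limit theorem we use is the strong law of large numbers: averages of i.i.d. real random variables whose mean exists in $[-\infty,\infty]$ converge almost surely to that mean (Durrett 2019, Section 2.4).

## 4. Guarantees for the Solution Approaches

This section states one lemma and the guarantees that follow from it. All proofs are in the appendix.

### 4.1. The Optimal Menu

The corners, edges, and interior of the square generalize as follows.

**Definition 1.** *Menus $\mathbf x$ and $\mathbf y$ have the same* pattern *if, for each $m$, the designs $x_m$ and $y_m$ agree in their first $I'$ coordinates and satisfy the same rows of $Ax\le b$ with equality.*

**Lemma 1.** *Let $\mathbb X$ be compact. Then there are finitely many patterns. If a menu maximizes a convex function $g:\mathbb R^{IM}\to\mathbb R$ over $\mathbb X^M$, so does every menu with the same pattern.*

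Applying the strong law to one menu of each pattern gives the main result.

**Theorem 1.** *Let $\mathbb X$ be compact. Then $X^*$ is nonempty and, almost surely, $\widehat v^*(L)\to v^*$ and $\widehat X^*(L)\subseteq X^*$ for all sufficiently large $L$.*

Using Markov's inequality on the same menus gives the rate.

**Theorem 2.** *Let $\mathbb X$ be compact, and let $\mathbb E[e^{t\|\theta\|_2}]<\infty$ for some $t>0$. Then there are $G,\gamma>0$ such that, for all $L$,*
$$\mathbb P\big(\widehat X^*(L)\not\subseteq X^*\big)\le Ge^{-\gamma L}.$$

Thus, for any choice of $\widehat x^*(L)\in\widehat X^*(L)$, the distance $\operatorname{dist}(\widehat x^*(L),X^*)$ is almost surely zero from some point on. Under the hypothesis of Theorem 2, it exceeds any given $\delta>0$ with probability at most $Ge^{-\gamma L}$. These statements contain SAF's Theorems 1 and 2, with constants independent of $\delta$.

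We note that SAF print $\gamma>1$ where $\gamma>0$ is needed. The printed version is false. Take $\mathbb X=[0,1]$ and $C=M=1$, and let $\theta$ equal $1$ with probability $3/5$ and $-1$ otherwise. Then $X^*=\{1\}$. With probability $(2/5)^L$ all samples are negative, in which case $\widehat X^*(L)=\{0\}$. For $\delta=1/2$, this forces $\gamma\le\log(5/2)<1$.

### 4.2. The Thompson Sampling Menu

Let $F(t)=\arg\max_{x\in\mathbb X}t^\top Cx$. The Thompson sampling menu consists of designs $x^*(\theta_m)\in F(\theta_m)$, $m=1,\dots,M$, with ties broken by any measurable rule. Its regret under the preference vector $t$ is
$$R_M(t)=\max_{x\in\mathbb X}t^\top Cx-\max_{m=1,\dots,M}t^\top Cx^*(\theta_m).$$
The next two theorems treat a fixed preference vector and one drawn from the prior.

**Theorem 3.** *Let $\mathbb X$ be compact, and let $t_0$ satisfy $\mathbb P(\|\theta-t_0\|_2<\delta)>0$ for every $\delta>0$. Then there is $q\in(0,1]$ such that $\mathbb P(R_M(t_0)>0)\le(1-q)^M$ for all $M$.*

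**Theorem 4.** *Let $\mathbb X$ be compact and $p$ arbitrary. Then there is $q\in(0,1]$ such that $\mathbb P(R_M(\theta_0)>0)\le(1-q)^M$ for all $M$.*

These imply SAF's Theorems 4 and 5, which bound the probability that the regret exceeds a fixed $\epsilon>0$. Theorem 4 also removes their compactness assumption on the set of preferences and both of their conditions on the prior.

## 5. Conclusion

Whether a menu solves the sampled problem depends only on its integer coordinates and its tight constraints. SAF's convergence guarantees therefore reduce to statements about finitely many scalar averages.

The reduction uses the linear constraints of their model, whereas the covering argument also applies to curved design spaces outside it. Exact convergence can fail for such spaces. On the unit disc, with $M=1$, $C$ the identity, and $\theta$ a nondegenerate Gaussian with nonzero mean, the sampled solution is the normalized sample mean, which is almost surely not optimal. We also make no claim about practical sample sizes, since the number of patterns can be very large.

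## References

Buchheim, C. and Pruente, J. (2019). K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277(3):953–963.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th edition. Cambridge University Press.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40(3–4):237–264.

Homem-de-Mello, T. (2008). On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling. *SIAM Journal on Optimization*, 19(2):524–551.

Kleywegt, A. J., Shapiro, A., and Homem-de-Mello, T. (2002). The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12(2):479–502.

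Muñoz, G., Salas, D., and Svensson, A. (2022). Exploiting the polyhedral geometry of stochastic linear bilevel programming. arXiv:2211.02268.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shah, B. A., Astudillo, R., and Frazier, P. I. (n.d.). Mixed integer linear programming under preference uncertainty. Manuscript.

Shah, B. A., Astudillo, R., and Frazier, P. I. (2024). Multi-attribute optimization under preference uncertainty. In *Proceedings of the 2024 Winter Simulation Conference*.

Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2009). *Lectures on Stochastic Programming: Modeling and Theory*. SIAM.

Shapiro, A. and Homem-de-Mello, T. (2000). On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization*, 11(1):70–86.

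Tian, L. and Royset, J. O. (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601.

## Appendix

### A.1. Proofs of Lemma 1 and Theorems 1 and 2

**Lemma 1.** *Let $\mathbb X$ be compact. Then there are finitely many patterns. If a menu maximizes a convex function $g:\mathbb R^{IM}\to\mathbb R$ over $\mathbb X^M$, so does every menu with the same pattern.*

*Proof:* The integer coordinates are bounded and there are finitely many constraints, so there are finitely many patterns.

Let $\mathbf x$ be a maximizer and let $\mathbf y$ have the same pattern. For small $\lambda>0$, the point $\mathbf z=\mathbf x+\lambda(\mathbf x-\mathbf y)$ lies in $\mathbb X^M$: the integer coordinates do not move, tight constraints stay tight, and slack constraints stay slack. Since $(1+\lambda)\mathbf x=\mathbf z+\lambda\mathbf y$, convexity and maximality give
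$$(1+\lambda)g(\mathbf x)\le g(\mathbf z)+\lambda g(\mathbf y)\le g(\mathbf x)+\lambda g(\mathbf y).$$
Hence $g(\mathbf y)\ge g(\mathbf x)$. ∎

**Theorem 1.** *Let $\mathbb X$ be compact. Then $X^*$ is nonempty and, almost surely, $\widehat v^*(L)\to v^*$ and $\widehat X^*(L)\subseteq X^*$ for all sufficiently large $L$.*

*Proof:* Form a finite, nonrandom set $T$ by taking one menu of each pattern, chosen outside $X^*$ whenever possible. The set $\widehat X^*(L)$ is nonempty by compactness. By Lemma 1, it contains the representative in $T$ of each of its members. Therefore, for every sample, $\widehat v^*(L)=\max_T\widehat V_L$, and
$$\widehat X^*(L)\not\subseteq X^*\iff \widehat V_L(\mathbf y)=\widehat v^*(L)\text{ for some }\mathbf y\in T\setminus X^*.\tag{3}$$

The strong law at the points of $T$ gives $\widehat v^*(L)\to\max_TV$ almost surely. For any fixed menu $\mathbf x$, taking almost sure limits in $\widehat V_L(\mathbf x)\le\widehat v^*(L)$ gives $V(\mathbf x)\le\max_TV$. So $\max_TV=v^*$, and $X^*$ is nonempty.

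For each of the finitely many $\mathbf y\in T\setminus X^*$, almost surely
$$\lim_L\widehat V_L(\mathbf y)=V(\mathbf y)<v^*=\lim_L\widehat v^*(L).$$
Hence the right side of (3) fails for all large $L$. ∎

**Theorem 2.** *Let $\mathbb X$ be compact, and let $\mathbb E[e^{t\|\theta\|_2}]<\infty$ for some $t>0$. Then there are $G,\gamma>0$ such that $\mathbb P(\widehat X^*(L)\not\subseteq X^*)\le Ge^{-\gamma L}$ for all $L$.*

*Proof:* Keep $T$ as above and fix $\mathbf x^*\in X^*$. For $\mathbf y\in T\setminus X^*$, put $Z_{\mathbf y}=u(\mathbf y;\theta)-u(\mathbf x^*;\theta)$. Since $|Z_{\mathbf y}|$ is at most a constant times $\|\theta\|_2$, the function $s\mapsto\mathbb E[e^{sZ_{\mathbf y}}]$ is finite near $0$. At $0$ it has value $1$ and derivative $V(\mathbf y)-v^*<0$. It therefore takes a value $\rho_{\mathbf y}\in(0,1)$ at some $s_{\mathbf y}>0$.

By (3), followed by Markov's inequality for $\exp\{s_{\mathbf y}L(\widehat V_L(\mathbf y)-\widehat V_L(\mathbf x^*))\}$ as in Chernoff (1952),
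$$\mathbb P\big(\widehat X^*(L)\not\subseteq X^*\big)\le\sum_{\mathbf y\in T\setminus X^*}\mathbb P\big(\widehat V_L(\mathbf y)\ge\widehat V_L(\mathbf x^*)\big)\le\sum_{\mathbf y\in T\setminus X^*}\rho_{\mathbf y}^{\,L}.$$
Take $G=|T|$ and $\gamma=-\log\max_{\mathbf y}\rho_{\mathbf y}$. If the sum is empty, any $\gamma>0$ works. ∎

### A.2. Proofs of Theorems 3 and 4

Here we apply Lemma 1 to menus of size one. Let $T_1\subseteq\mathbb X$ contain one design of each pattern. Since $x\mapsto t^\top Cx$ is convex, a design belongs to $F(t)$ exactly when its representative in $T_1$ does. Thus $F(t)$ is determined by comparing the finitely many numbers $t^\top Cy$, $y\in T_1$. In particular, $F$ takes finitely many values, each on a Borel set.

**Theorem 3.** *Let $\mathbb X$ be compact, and let $t_0$ satisfy $\mathbb P(\|\theta-t_0\|_2<\delta)>0$ for every $\delta>0$. Then there is $q\in(0,1]$ such that $\mathbb P(R_M(t_0)>0)\le(1-q)^M$ for all $M$.*

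*Proof:* Fix $x_0\in F(t_0)$. The finitely many strict inequalities $t^\top Cy<t^\top Cx_0$, for $y\in T_1\setminus F(t_0)$, hold at $t=t_0$ and hence on an open ball $B$ centered there. For $t\in B$, we thus have $F(t)\cap T_1\subseteq F(t_0)$, and so $F(t)\subseteq F(t_0)$. Positive regret therefore requires all of $\theta_1,\dots,\theta_M$ to miss $B$. Take $q=\mathbb P(\theta\in B)$. ∎

**Theorem 4.** *Let $\mathbb X$ be compact and $p$ arbitrary. Then there is $q\in(0,1]$ such that $\mathbb P(R_M(\theta_0)>0)\le(1-q)^M$ for all $M$.*

*Proof:* Let $q_1,\dots,q_n$ be the nonzero probabilities of the values of $F(\theta)$, and let $q=\min_iq_i$. The regret is zero whenever $F(\theta_m)=F(\theta_0)$ for some $1\le m\le M$. The probability that no such match occurs is the expected missing mass (cf. Good 1953), and independence gives
$$\mathbb P(R_M(\theta_0)>0)\le\sum_{i=1}^nq_i(1-q_i)^M\le(1-q)^M.\qquad∎$$
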